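\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Efficient Semi-Parametric Estimation of Pre-Symptomatic Transmission by Means of Phase Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission pairs provide two times of symptom onset and a window for the first infection. Recovering the generation time from such data is a de-convolution problem in which the incubation period acts as an unknown error. For log-normal incubation periods no polynomial rate is attainable. We show that the probability of pre-symptomatic transmission can nevertheless be estimated at rate $\sqrt n$ without a parametric model. An explicit estimator is asymptotically normal after studentisation, without any lower bound on the characteristic function of the incubation period. For the standard incubation laws its rate is $\sqrt n$. At log-normal and gamma incubation laws we also attain the semi-parametric efficiency bound, for this probability and for the reproduction number. The parametric rate holds for transmission up to symptom onset and fails for every later time. We determine the minimax rate over smoothness classes as well. It improves as the error becomes smoother.
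\end{abstract}

\textbf{Keywords:} De-Convolution, Semi-Parametric Efficiency, Minimax Rates, Epidemics

\section{Introduction}
\label{sec:introduction}
Whether an outbreak can be stopped by isolating people when they fall ill depends on two numbers: the basic reproduction number $R_0$ and the proportion of transmissions which occur before symptom onset. In the model of \citet{F04}, perfect isolation at onset succeeds if their product is less than one. Let $G$ be the generation time, $I_1$ the incubation period of the infector and $r>0$ the growth rate of the epidemic. The quantities of interest are then
\begin{equation}
\label{eq:targets}
R_0=\frac1{\IE(e^{-rG})}\qquad\textrm{and}\qquad H(x):=\IP(G-I_1\leq x).
\end{equation}
Thus $H(x)$ is the proportion of transmissions missed by isolation $x$ days after onset, and $H(0)$ is the probability of pre-symptomatic transmission. For COVID-19 it was estimated by fitting parametric families (\citet{FWK20,G20,HMT21}).

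\citet{KVK22} removed the parametric assumptions. They consider transmission pairs for which both onset times and an exposure window of the infector are recorded, and they prove that a Laguerre sieve estimates the laws of $G$ and $I_1$ consistently. Their stated goal is efficient inference on features of these laws. They leave asymptotic normality open and name $R_0$ and $H(0)$ among the features for which they expect it.

For $H(0)$ there is reason to doubt this. The generation time is seen only after an incubation period with unknown density has been added, the window blurs the data once more, and $H(0)$ is the expectation of a discontinuous function. Indeed, with log-normal incubation periods $\IP(G\leq g_0)$ cannot be estimated at any polynomial rate for a fixed $g_0>0$.

The main contribution of this paper is to show that the ill-posedness disappears when $g_0$ is replaced by $I_1$. The incubation period enters twice, as the error and as the threshold. In the Fourier domain the two moduli cancel and only a phase remains. The window still leaves a singularity in the influence function of $H(x)$, but for the usual incubation laws it is located at time $x$. For $x\leq0$ the data put almost no mass there. We obtain four results.
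\begin{enumerate}
\item An explicit estimator gives asymptotically exact confidence intervals for $H(x)$, without smoothness assumptions on the incubation density. For $x\leq0$ it converges at rate $\sqrt n$ under a condition which covers log-normal, gamma and Weibull incubation periods (Theorem \ref{thm:clt}).
\item At log-normal and gamma incubation laws, a correction step gives estimators of $H(x)$, $x\leq0$, and of $R_0$ which are efficient in the model with both densities unknown (Theorem \ref{thm:eff}).
\item If the characteristic functions of $I_1$ and $G$ are $O(t^{-a})$ and $O(t^{-b})$, the minimax rate for $H(x)$ is $n^{-(a+b)/(2a+2b+1)}$ (Theorem \ref{thm:minimax}).
\item The parametric rate is lost for every $x>0$. At log-normal incubation laws, every polynomial rate for $H(0)$ is lost if $G$ may depend on $I_1$ (Theorem \ref{thm:limits}).
\end{enumerate}

We are not aware of earlier rates or limit laws for $H$ in this model. For the incubation period alone, limit theory is given in \citet{G24} and \citet{GJ25}. Rates for distribution functions and quantiles in de-convolution can be found in \citet{F91,DGJ11,DRT16}, and \citet{D13} treats $\IP(X<Y)$ when both variables carry supersmooth errors. In these problems smoother errors give slower rates. Closest to our findings are \citet{BC09} and \citet{ST12}. For a known error law they show that a linear functional is $\sqrt n$-estimable if its smoothness outweighs that of the error, and the latter paper proves efficiency. Here the error law and the functional are both unknown, and the window costs a further derivative, which takes $H$ outside this regime. The phase of a characteristic function was used for a different purpose by \citet{DH16}. Other tools are credited where they appear.

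Section \ref{sec:model} states the model and Section \ref{sec:methodology} constructs the estimators. Section \ref{sec:theory} contains the theorems, their discussion and the proof of asymptotic normality. Section \ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\section{Model}
\label{sec:model}
The infector is infected at an unobserved time $T$ in a window $[0,W]$ at a location $C$. The second person is infected at time $T+G$, and the two incubation periods are $I_1$ and $I_2$. Symptoms therefore start at
\begin{equation}
S_j=T+X_j,\quad j=1,2,\qquad\textrm{where }X_1:=I_1,\quad X_2:=G+I_2.
\end{equation}
Put $Z:=(W,C)$. We observe $n$ independent copies of $O:=(Z,S_1,S_2)$, whose law is denoted by $P$.

\medskip\noindent\textbf{Assumption (M):} Model\\
\emph{$I_1$, $I_2$, $G$ and $(T,Z)$ are independent. $I_1$ and $I_2$ have density $\phi_I$ and $G$ has density $\phi_G$, both on $[0,\infty)$ with finite second moments. $W$ has a density $\phi_W$ on $[w_0,w_1]\subset(0,\infty)$ and is independent of $C$, which takes finitely many values. Given $Z=z=(w,c)$, the density of $T$ is
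$$q(t|z)=\kappa(z)e^{\rho t}\,\Ind(0\leq t\leq w),$$
where $\rho=\rho(c)\geq0$ is known and $\kappa(z)$ is the normalising constant.}
\medskip

This is the model of \citet{KVK22} with their primary choice of exposure law, for constant or growing incidence. Like them we treat $\phi_I$ and $\phi_G$ as unknown. We take the growth rate $r$ in \eqref{eq:targets} as known.

\begin{remark}
We require that $W$ itself is recorded, and not only $\min(W,S_1)$. The bounds on $W$ can be enforced by discarding pairs, because selection on $W$ preserves the model. Efficiency and lower bounds then refer to the retained pairs.
\end{remark}

We write $F_I,F_G$ and $\Phi_I,\Phi_G$ for the distribution functions and characteristic functions. The density and the characteristic function of $X_j$ are $\phi_j$ and $\Phi_j$, so $\Phi_1=\Phi_I$ and $\Phi_2=\Phi_G\Phi_I$. Further, $\Lap f(u):=\int_0^\infty e^{-us}f(s)ds$, and $\lesssim$ denotes inequality up to a constant factor. The facts (L1)--(L5) from the literature are stated in Section \ref{app:literature}.

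\section{Methodology}
\label{sec:methodology}
By (L2), $\Phi_I\neq0$ almost everywhere. The characteristic function of $G-I_1$ is $\Phi_G\overline{\Phi_I}$, so (L1) gives
\begin{equation}
\label{eq:inversion}
H(x)=\frac12-\frac1\pi\int_0^\infty\Im\left(e^{-itx}\Phi_2(t)U(t)\right)\frac{dt}t,\qquad U:=\frac{\overline{\Phi_1}}{\Phi_1}.
\end{equation}
Note that $|U|=1$. To use this formula we need estimators of $\Phi_1$ and $\Phi_2$, and a stable way to pass from $\Phi_1$ to $U$.

We begin by removing the window. Uniform noise can be inverted by summing to the left or to the right, and \citet{vE11} combines the two inversions. We adapt this idea so that the estimator has little variance near time zero. Fix a smooth $\chi:\IR\to[0,1]$ which equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $t>0$ and $k\in\mathbb Z$ put
$$f_t(u):=\frac{e^{itu}-\Ind(t\leq1)}t,\qquad f_{t,k}:=\big(\Ind(k<0)-\chi\big)f_t,$$
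and define the observable variables
$$\xi_j(t):=\frac1{\kappa(Z)}\sum_{k\in\mathbb Z}e^{k\rho W}\left(f_{t,k}'+\rho f_{t,k}\right)(S_j+kW).$$
The sum has finitely many non-zero terms.

\begin{lemma}
\label{lem:window}
Suppose (M), and let $m\in L^1(0,\infty)\cap L^2(0,\infty)$.
\begin{enumerate}
\item[(i)] $\IE(\xi_j(t)|Z,I_1,I_2,G)=f_t(X_j)$ and $|\xi_j(t)|\lesssim1+X_j$.
\item[(ii)] $\IE|\int m(t)\xi_j(t)dt|^2\lesssim\|m\|_2^2$.
\item[(iii)] Let $\phi_I,\phi_G$ be bounded and $x\leq0$. If $m$ is locally absolutely continuous and vanishes on $(0,1]$, then
$$\IE\left|\int e^{-itx}m(t)\xi_2(t)dt\right|^2\lesssim\|m'\|_2^2+\|m(t)/t\|_2^2.$$
\end{enumerate}
The constants in (i) and (ii) depend on $\phi_I,\phi_G$ only through a bound on the second moments.
\end{lemma}
\begin{proof}
Integrating over $T$ and joining the intervals $[kW,(k+1)W]$, we find that the conditional expectation equals
$$\int_{-\infty}^0\frac d{dv}\left[e^{\rho v}((1-\chi)f_t)(X_j+v)\right]dv-\int_0^\infty\frac d{dv}\left[e^{\rho v}(\chi f_t)(X_j+v)\right]dv=f_t(X_j).$$
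Let $u_k:=S_j+kW$. Only indices in $\mathcal K:=\{k<0:u_k\geq1\}\cup\{k\geq0:u_k\leq2\}$ contribute. We have $|\mathcal K|\lesssim1+X_j$, and $\min(1,X_j)\leq u_k\lesssim1+X_j$ on $\mathcal K$. Write $\xi_j(t)=\sum_{\mathcal K}(\alpha_kf_t'(u_k)+\beta_kf_t(u_k))$ with
$$\alpha_k=\kappa^{-1}e^{k\rho W}(\Ind(k<0)-\chi(u_k)),\qquad\beta_k=\rho\alpha_k-\kappa^{-1}e^{k\rho W}\chi'(u_k).$$
Then $|\alpha_k|\lesssim1$. Also $\sum|\beta_k|\lesssim1$, because $\rho\sum_{k<0}e^{k\rho W}\leq1/w_0$ if $\rho>0$. Since $|f_t'|=1$ and $|f_t(u)|\leq1+u$, (i) follows.

By (i), it suffices to prove (ii) for $m$ vanishing on $(0,1]$. Put $m_1(t):=m(t)/t$ and $\check m(u):=\int m(t)e^{itu}dt$. Then $\int m\xi_j=\sum_{\mathcal K}(i\alpha_k\check m(u_k)+\beta_k\check m_1(u_k))$. As $q$ is bounded, $\IE(\sum_kh(u_k)|X_j,Z)\lesssim\int h$ for all $h\geq0$. The Cauchy-Schwarz Inequality yields
$$\IE\left|\int m\xi_j\right|^2\lesssim\int_0^\infty\left(|\check m(u)|^2+|\check m_1(u)|^2\right)\IE\big((1+X_j)\Ind(\min(1,X_j)\leq u)\big)du.$$
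Plancherel's Identity now gives (ii). In the situation of (iii), $\IP(X_2\leq u)\leq F_I(u)F_G(u)\lesssim u^2$, so the last expectation is $\lesssim\min(1,u^2)$. The factor $e^{-itx}$ replaces $\check m(u)$ by $\check m(u-x)$. For $x\leq0$ we have $\int_0^\infty u^2|\check m(u-x)|^2du\leq\int v^2|\check m(v)|^2dv=2\pi\|m'\|_2^2$, which proves (iii).
\end{proof}

For the phase we use a ridge in the denominator, similarly to \citet{HM07}. For $\tau\geq0$ and $z\in\mathbb C$ let $\Gamma_\tau(z):=\bar z^2/\max(|z|,\tau)^2$, with $\Gamma_0(0):=0$. Then $U=\Gamma_0(\Phi_1)$.

\begin{lemma}
\label{lem:phase}
For $y,z\in\mathbb C$ with $y\neq0$ and $\tau\geq0$,
$$|\Gamma_\tau(z)-\Gamma_\tau(y)|\leq\frac{4|z-y|}{\max(|y|,\tau)},\qquad|y|\,|\Gamma_\tau(z)-\Gamma_0(y)|\leq4|z-y|+\tau.$$
\end{lemma}
\begin{proof}
The case $z=\tau=0$ is clear. Otherwise put $M_z:=\max(|z|,\tau)$. Then
$$\left|\frac z{M_z}-\frac y{M_y}\right|\leq\frac{|z-y|}{M_y}+\frac{|z|\,|M_z-M_y|}{M_zM_y}\leq\frac{2|z-y|}{M_y}.$$
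Squaring is $2$-Lipschitz on the unit disc, which gives the first bound. The second follows because $|\Gamma_\tau(y)-\Gamma_0(y)|\leq\Ind(|y|<\tau)$.
\end{proof}

Since $|\Phi_2|=|\Phi_G||\Phi_1|$, the second bound shows that an error in $\Phi_1$ changes $\Phi_2U$ by at most a fixed multiple of that error, however small $\Phi_1$ is.

For simplicity let $n$ be a multiple of four. Split the sample into halves $l=1,2$, and put $l':=3-l$. Let $\IP_n$ and $\IP^{(l)}$ denote averages over the sample and over half $l$. Define
\begin{gather*}
\lambda(t):=(1+t)^{1/2}\log(e+t),\qquad\tau_n(t):=t\lambda(t)/\sqrt n,\\
\hat\Phi_j^{(l)}(t):=\Ind(t\leq1)+t\,\IP^{(l)}\xi_j(t),\qquad\hat U^{(l)}:=\Gamma_{\tau_n}(\hat\Phi_1^{(l)}).
\end{gather*}
Our estimator is
\begin{equation}
\label{eq:estimator}
\hat H_n(x):=\frac12-\frac1{2\pi}\sum_{l=1}^2\int_0^\infty\Im\left(e^{-itx}\hat\Phi_2^{(l')}(t)\hat U^{(l)}(t)\right)\frac{dt}t.
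\end{equation}
For every sample the integrand is bounded and $O(\lambda(t)^{-2})$, hence integrable. No bandwidth has to be chosen. For the minimax result we also use the estimator $\tilde H_{n,K}(x)$, in which $\hat U^{(l)}$ is replaced by $\Ind(t\leq K)\Gamma_0(\hat\Phi_1^{(l)})$.

To estimate the variance, let $\hat\Phi_G^{(l)}:=\hat\Phi_2^{(l)}\overline{\hat\Phi_1^{(l)}}/\max(|\hat\Phi_1^{(l)}|,\tau_n)^2$ and consider the following function of $O$:
\begin{equation}
\label{eq:psihat}
\hat\psi_x^{(l)}:=-\frac1\pi\Im\int_0^\infty e^{-itx}\left(\hat U^{(l)}\xi_2+\hat\Phi_G^{(l)}\left(\overline{\xi_1}-\hat U^{(l)}\xi_1\right)\right)dt.
\end{equation}
We evaluate $\hat\psi_x^{(l)}$ at the observations of half $l'$, and denote the sample variance of the resulting $n$ numbers by $\hat\sigma_n^2(x)$.

A first estimator of $R_0$ is elementary. By independence $R_0=\IE e^{-rS_1}/\IE e^{-rS_2}$. Hence $\hat R_n:=\IP_ne^{-rS_1}/\IP_ne^{-rS_2}$ is asymptotically linear with influence function $(e^{-rS_1}-R_0e^{-rS_2})/\IE e^{-rS_2}$, which we estimate by inserting sample means.

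Neither estimator exploits the joint law of $(S_1,S_2)$. We correct them with a growing number of moment restrictions, in the tradition of \citet{C87}. For $u,v\in\IN_0$ let
$$e_{uv}:=\frac{e^{-uS_1-vS_2}}{\IE(e^{-(u+v)T}|Z)},\qquad\textrm{so that}\quad\IE(e_{uv}|Z)=\Lap\phi_1(u)\Lap\phi_2(v).$$
For $k(Z)=(W/w_1)^d\,\Ind(C=c)$ with $d\in\IN_0$, the functional
$$N_\iota(Q):=Q(ke_{uv})-Q(k)Q(e_{u0})Q(e_{0v}),\qquad\iota=(u,v,d,c),$$
vanishes on the model. Its influence function at $P$ is
$$\nu_\iota:=k\,(e_{uv}-\IE e_{u0}\IE e_{0v})-\IE k\,\big((e_{u0}-\IE e_{u0})\IE e_{0v}+(e_{0v}-\IE e_{0v})\IE e_{u0}\big).$$
Let $N$ and $\nu$ be the vectors formed by all $\iota$ with $u,v,d\leq\log n$, and let $\hat\theta_n$ be $\hat H_n(x)$ or $\hat R_n$. Split half $l$ into two quarters. On the first quarter compute the estimate $\hat\psi$ of the influence function of $\hat\theta_n$; for $\hat H_n(x)$ this is \eqref{eq:psihat} with $n/2$ in place of $n$. On the second quarter form $\hat\nu$ by inserting sample means into $\nu$, and let $\hat\beta_l$ minimise the sample variance of $\hat\psi-\beta^\top\hat\nu$ over $\|\beta\|_\infty\leq\log n$. The corrected estimator is
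\begin{equation}
\hat\theta_n^*:=\hat\theta_n-\frac12\sum_{l=1}^2\hat\beta_l^\top N(\IP^{(l')}).
\end{equation}

\section{Theory}
\label{sec:theory}
Throughout this section we suppose (M). The following assumptions concern the true densities. The estimators $\hat H_n$ and $\hat\theta_n^*$ use no knowledge of them.

\medskip\noindent\textbf{Assumption (S):} Smoothness\\
\emph{$\phi_I$ is bounded, $\IE(I_1^4+G^4)<\infty$ and $\int_0^\infty\lambda(t)|\Phi_G(t)|dt<\infty$.}

\medskip\noindent\textbf{Assumption (P):} Phase\\
\emph{For some $t_0\geq1$, $\Phi_I$ has no zeros in $[t_0,\infty)$ and $\int_{t_0}^\infty|\Phi_I'(t)/\Phi_I(t)|^2dt<\infty$.}

\begin{theorem}
\label{thm:clt}
Suppose (S), and let $x\in\IR$ satisfy $0<H(x)<1$.
\begin{enumerate}
\item[(a)] We have
$$\frac{\sqrt n\,(\hat H_n(x)-H(x))}{\hat\sigma_n(x)}\overset{d}{\to}\mathcal N(0,1)$$
and $\hat\sigma_n(x)=o_P(n^{1/8})$. If $|\Phi_I(t)|=O(t^{-a})$ for some $a>0$, then $\hat\sigma_n(x)=O_P(n^{1/(4a+6)})$.
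\item[(b)] If also (P) holds and $x\leq0$, there is a centred $\psi_x\in L^2(P)$ such that
$$\hat H_n(x)-H(x)=\IP_n\psi_x+o_P(n^{-1/2}),\qquad\hat\sigma_n^2(x)\overset{\IP}{\to}\IE\psi_x^2\in(0,\infty).$$
\end{enumerate}
\end{theorem}

For efficiency we consider the usual sub-models $(1+\epsilon\eta_I)\phi_I$, $(1+\epsilon\eta_G)\phi_G$, where $\eta_I,\eta_G$ are bounded and $\IE\eta_I(I_1)=\IE\eta_G(G)=0$. Their scores are
\begin{equation}
\label{eq:score}
s_\eta:=\IE\big(\eta_I(I_1)+\eta_I(I_2)+\eta_G(G)\,\big|\,O\big).
\end{equation}
The tangent space $\mathcal T$ is the closure of the set of these scores in $L^2(P)$. Put $\omega_j(u):=\int_0^{w_0}\phi_j(u-t)dt$, and read $0/0$ as $0$.

\medskip\noindent\textbf{Assumption (E):} Efficiency\\
\emph{(E1) $e^{\gamma u}\phi_I(u)$ is non-decreasing on $\IR$ for some $\gamma>0$, and $\int\phi_I^2/\omega_1<\infty$.\\
(E2) $\phi_I,\phi_G>0$ on $(0,\infty)$, and $\phi_W$ is bounded away from zero on some interval.\\
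(E3) If $\IE V(X_2)^2<\infty$ and $\IE(V(X_2)|G)=0$, then $V(X_2)=0$ almost surely.}

\begin{theorem}
\label{thm:eff}
Suppose (S), (P) and (E). Let $\theta=R_0$, or $\theta=H(x)$ with $x\leq0$. Then $\theta$ is pathwise differentiable. With $\psi^*$ denoting its efficient influence function,
$$\hat\theta_n^*-\theta=\IP_n\psi^*+o_P(n^{-1/2}).$$
Thus $\hat\theta_n^*$ is regular and attains the semi-parametric efficiency bound, whether or not the law of $Z$ is known.
\end{theorem}

Let $\mathcal P(a,b,L)$ be the class of pairs $(\phi_I,\phi_G)$ with $\IE(I_1^2+G^2)\leq L$, $|\Phi_I(t)|\leq Lt^{-a}$ and $|\Phi_G(t)|\leq Lt^{-b}$ for all $t>0$.

\begin{theorem}
\label{thm:minimax}
Let $a>1$, $b\geq1$ and $x\in\IR$. For every sufficiently large $L$,
$$\inf_{\hat\theta}\sup_{\mathcal P(a,b,L)}\left(\IE|\hat\theta-H(x)|^2\right)^{1/2}\asymp n^{-\frac{a+b}{2a+2b+1}},$$
where the infimum is over all estimators. The rate is attained by $\tilde H_{n,K}(x)$ with $K=n^{1/(2a+2b+1)}$. The lower bound also holds for estimators which are given $\phi_I$.
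\end{theorem}

\begin{theorem}
\label{thm:limits}
Let $\phi_I$ be log-normal, and let $\phi_G$ be continuous and positive on $(0,\infty)$.
\begin{enumerate}
\item[(a)] Let $x>0$ and $M>0$. There is $\delta\in C_c^\infty(0,\infty)$ with $\int\delta=0$ such that, for large $n$, every estimator $\hat\theta$ satisfies $\IP(\sqrt n|\hat\theta-H(x)|\geq M)\geq1/4$ under one of the generation time densities $\phi_G$ and $\phi_G+\delta/\sqrt n$. The same holds if $\phi_I$ is gamma with shape larger than one.
\item[(b)] Let $g_0,\epsilon>0$ and $b\in\IN$. For large $n$ there are smooth, compactly supported $\delta_n$ with $\|\delta_n\|_{C^b}\to0$ such that $\phi_G+\delta_n$ is a density with the following properties. Replacing $\phi_G$ by it changes $F_G(g_0)$ by at least $n^{-\epsilon}$, and changes the law of the sample by $o(1)$ in total variation.
\item[(c)] Statement (b) holds with $H(0)$ in place of $F_G(g_0)$ if $\delta_n$ is added to the joint density of $(I_1,G)$. The law of $I_1$ can be kept fixed.
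\end{enumerate}
\end{theorem}

We discuss these results first. Theorem \ref{thm:clt} is then proved in Section \ref{subsec:proof}, and the other three theorems in the Appendix.

\subsection{Discussion of Theorems \ref{thm:clt}--\ref{thm:limits}}
\label{subsec:discussion}
The assumptions cover the families which are used in practice. The next lemma is proved in Section \ref{app:examples}.

\begin{lemma}
\label{lem:examples}
(i) (S) and (P) hold if $\phi_I$ is log-normal, or gamma or Weibull with shape at least one, and $\phi_G$ is log-normal, or gamma or Weibull with shape larger than $3/2$.

(ii) (E1) and (E3) hold if $\phi_I$ is log-normal, or gamma with shape larger than one, and $\phi_G>0$ on $(0,\infty)$.
\end{lemma}

In particular, Theorems \ref{thm:clt}, \ref{thm:eff} and \ref{thm:limits} apply to the log-normal incubation period and the Weibull generation time of shape $2.826$ which \citet{KVK22} take from \citet{FWK20}. For this pair, $H(x)$ is estimable at rate $\sqrt n$ exactly when $x\leq0$. For $x>0$ the error of $\hat H_n(x)$ is still $O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$, whereas $F_G(g_0)$ admits no locally uniform polynomial rate.

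\begin{remark}[The Threshold at Symptom Onset]
For an exponential incubation period with rate $\vartheta$ we have $U(t)=2\vartheta/(\vartheta+it)-1$, and hence
$$H(x)=2\,\IE\min\left(1,e^{-\vartheta(X_2-x)}\right)-\IP(X_2\leq x).$$
The last term is the distribution function of an interval censored variable, and it vanishes for $x\leq0$. Assumption (P) keeps the singular part at the same place for general $\phi_I$. It cannot be omitted from Theorem \ref{thm:clt}(b): Adding a constant $d>0$ to the incubation period turns $H(0)$ into the former $H(d)$, to which Theorem \ref{thm:limits}(a) applies. The confidence intervals from Theorem \ref{thm:clt}(a) remain valid in that case.
\end{remark}

\begin{remark}[Control by Isolation]
The estimators of $R_0$ and $H(0)$ in Theorem \ref{thm:eff} are asymptotically linear, hence jointly asymptotically normal. By the delta method their product is an efficient estimator of $R_0H(0)$, the reproduction number under perfect isolation at onset.
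\end{remark}

\subsection{Proof of Theorem \ref{thm:clt}}
\label{subsec:proof}
By (S), $\Phi_G$ is integrable and so $\phi_G$ is bounded. Let
$$U_n:=\Gamma_{\tau_n}(\Phi_1)=U\min(1,|\Phi_1|^2/\tau_n^2),\qquad\psi_{n,x}:=-\frac1\pi\Im\int_0^\infty e^{-itx}\left(U_n\xi_2+\Phi_G(\overline{\xi_1}-U\xi_1)\right)dt,$$
and put $\sigma_n^2:=\Var(\psi_{n,x})$.

\begin{lemma}
\label{lem:linear}
Under (S), $\hat H_n(x)-H(x)=(\IP_n-P)\psi_{n,x}+o_P(n^{-1/2})$ and $\|\hat\psi_x^{(l)}-\psi_{n,x}\|_{L^2(P)}=o_P(1)$.
\end{lemma}
\begin{proof}
Fix $l$, drop it from the notation, and put $\Delta_j:=\hat\Phi_j^{(l)}-\Phi_j$ and $\tilde\Delta_2:=\hat\Phi_2^{(l')}-\Phi_2$. By Lemma \ref{lem:window}(i), $\Delta_j(t)=t(\IP^{(l)}-P)\xi_j(t)$ and $\IE|\Delta_j(t)|^4\lesssim t^4/n^2$. Decompose
\begin{equation}
\label{eq:decomposition}
\hat\Phi_2^{(l')}\hat U-\Phi_2U=\tilde\Delta_2U_n+\Phi_G(\overline{\Delta_1}-U\Delta_1)+\tilde\Delta_2(\hat U-U_n)+\mathcal R_n,
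\end{equation}
where $\mathcal R_n:=\Phi_2(\hat U-U)-\Phi_G(\overline{\Delta_1}-U\Delta_1)$. Inserted into \eqref{eq:estimator} and summed over $l$, the first two terms give exactly $(\IP_n-P)\psi_{n,x}$.

For the third term, Lemma \ref{lem:phase} yields
\begin{equation}
\label{eq:Uhat}
\IE\|\hat U-U_n\|_2^2\lesssim\int_0^\infty\min\left(\frac{t^2}{n|\Phi_1(t)|^2},\frac1{\lambda(t)^2}\right)dt\to0.
\end{equation}
Here we used dominated convergence, as $\lambda^{-2}$ is integrable and $\Phi_1\neq0$ almost everywhere. The two halves are independent. Conditioning on half $l$ and applying Lemma \ref{lem:window}(ii), we get
$$n\,\IE\left|\int_0^\infty e^{-itx}\tilde\Delta_2(\hat U-U_n)\frac{dt}t\right|^2\lesssim\IE\|\hat U-U_n\|_2^2\to0.$$

For the last term, Lemma \ref{lem:phase} gives $|\mathcal R_n|\leq|\Phi_G|(6|\Delta_1|+\tau_n)$, and therefore
\begin{equation}
\label{eq:domination}
\sqrt n\,(\IE|\mathcal R_n(t)|^2)^{1/2}/t\lesssim\lambda(t)|\Phi_G(t)|.
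\end{equation}
Fix $t$ with $\Phi_1(t)\neq0$. With probability tending to one, $\hat U(t)=\Gamma_0(\hat\Phi_1(t))$. The differential of $\Gamma_0$ at $\Phi_1$ is $\Delta\mapsto(\overline\Delta-U\Delta)/\Phi_1$, so $\mathcal R_n(t)=O_P(1/n)$. By the second moment bound \eqref{eq:domination}, $\sqrt n\,\IE|\mathcal R_n(t)|\to0$. Dominated convergence and (S) give $\sqrt n\,\IE\int|\mathcal R_n|dt/t\to0$. This proves the first claim.

For the second claim note that $|\hat\Phi_2|\leq|\Phi_G||\hat\Phi_1|+|\Delta_1|+|\Delta_2|$. Hence $|\hat\Phi_G|\leq|\Phi_G|+(|\Delta_1|+|\Delta_2|)/\tau_n$ and $(\IE|\hat\Phi_G|^4)^{1/2}\lesssim|\Phi_G|^2+\lambda^{-2}$. For almost every $t$ we have $\hat\Phi_G(t)\to\Phi_G(t)$ and $\hat U(t)\to U(t)$ in probability. By uniform integrability and dominated convergence,
$$\IE\|\hat\Phi_G-\Phi_G\|_2^2+\IE\|\hat\Phi_G\hat U-\Phi_GU\|_2^2\to0.$$
Together with \eqref{eq:Uhat} and Lemma \ref{lem:window}(ii), this completes the proof.
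\end{proof}

\begin{lemma}
\label{lem:gradient}
Under (S), for every score \eqref{eq:score},
$$\IE(\psi_{n,x}s_\eta)\to\dot H_\eta:=\IE\big(\Ind(G-I_1\leq x)(\eta_I(I_1)+\eta_G(G))\big),$$
which is the derivative of $H(x)$ along the sub-model. If $0<H(x)<1$, then $\liminf\sigma_n>0$.
\end{lemma}
\begin{proof}
Let $\dot\Phi_I$ and $\dot\Phi_G$ be the Fourier transforms of $\eta_I\phi_I$ and $\eta_G\phi_G$. They are square integrable and $O(t)$ at zero, so $\dot\Phi_I/t$ and $\dot\Phi_G/t$ are integrable. By Lemma \ref{lem:window}(i), $\IE(\xi_1s_\eta)=\dot\Phi_I/t$ and $\IE(\xi_2s_\eta)=(\dot\Phi_G\Phi_I+\Phi_G\dot\Phi_I)/t$. Since $U_n\to U$ boundedly, the two terms containing $U\Phi_G\dot\Phi_I$ cancel in the limit, and
$$\IE(\psi_{n,x}s_\eta)\to-\frac1\pi\int_0^\infty\Im\left(e^{-itx}\left(\dot\Phi_G\overline{\Phi_I}+\Phi_G\overline{\dot\Phi_I}\right)\right)\frac{dt}t.$$
Along the sub-model, \eqref{eq:inversion} is a polynomial in $\epsilon$, and this limit is its linear coefficient. So the limit equals $\dot H_\eta$.

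Now choose $\eta_G(g)=1-F_I(g-x)-H(x)$ and $\eta_I(u)=F_G(u+x)-H(x)$. Then $\dot H_\eta=\IE\eta_G(G)^2+\IE\eta_I(I_1)^2$. If the first term vanishes, $G-x$ lies almost surely in the interval $\{F_I=1-H(x)\}$. With probability $1-H(x)>0$, $I_1$ lies to the left of this interval, and there $\eta_I=-H(x)\neq0$. Hence $\dot H_\eta>0$, and the Cauchy-Schwarz Inequality gives $\liminf\sigma_n>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
(a) For every $K\geq1$,
$$K_n:=\|U_n\|_1\leq K+n\int_K^\infty\frac{|\Phi_I(t)|^2}{t^2\lambda(t)^2}dt.$$
As $\Phi_I\in L^2$, the choice $K=n^{1/4}(\log n)^{-1/2}$ shows that $K_n=o(n^{1/4})$. If $|\Phi_I|=O(t^{-a})$, the choice $K=n^{1/(2a+3)}$ shows that $K_n=O(n^{1/(2a+3)})$. Since $|U_n|\leq1$, Lemma \ref{lem:window} gives
$$\sigma_n^2\lesssim1+K_n,\qquad\IE\psi_{n,x}^4\lesssim(1+K_n)^4=o(n).$$
With Lemma \ref{lem:gradient}, Lyapunov's condition holds, so $\sqrt n(\IP_n-P)\psi_{n,x}/\sigma_n\to\mathcal N(0,1)$. The same moment bound shows that the sample variance of $\psi_{n,x}$ is $\sigma_n^2+o_P(1)$. By Lemma \ref{lem:linear} and the conditional Markov Inequality, $\IP^{(l')}(\hat\psi_x^{(l)}-\psi_{n,x})^2=o_P(1)$. Therefore $\hat\sigma_n(x)=\sigma_n+o_P(1)$, and (a) follows from Lemma \ref{lem:linear}.

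(b) It suffices to show that $\psi_{n,x}$ converges in $L^2(P)$; then $\psi_x$ is the centred limit. Let $\zeta$ be smooth, zero on $(0,t_0]$ and one on $[t_0+1,\infty)$. The functions $(1-\zeta)U_n$ converge in $L^2$, so their contribution converges by Lemma \ref{lem:window}(ii). The functions $\zeta U_n$ are locally Lipschitz. As $\tau_n'/\tau_n\lesssim1/t$,
$$|(\zeta U_n)'(t)|+|\zeta U_n(t)|/t\lesssim\Ind(t\geq t_0)\left(|\Phi_I'(t)/\Phi_I(t)|+1/t\right)$$
almost everywhere, uniformly in $n$. The right hand side is square integrable by (P). On every bounded interval, $\zeta U_n=\zeta U$ for large $n$. Hence $(\zeta U_n)'$ and $\zeta U_n/t$ converge in $L^2$. By Lemma \ref{lem:window}(iii), the contribution of $\zeta U_n$ is a Cauchy sequence in $L^2(P)$.
\end{proof}

\section{Conclusion and Related Questions}
\label{sec:conclusion}
The two quantities which decide whether isolation at onset can work, $R_0$ and $H(0)$, can be estimated efficiently from transmission pairs without a parametric model. This holds even where the distribution of the generation time admits no polynomial rate. For $H(0)$ it depends on the independence of $G$ and $I_1$. That assumption is disputed on biological grounds (\citet{HMT21}), and Theorem \ref{thm:limits}(c) shows that smoothness cannot replace it. It would be useful to know which structured forms of dependence preserve a fast rate.

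Several questions remain. Our limit theorems are pointwise in the densities and concern the estimators of Section \ref{sec:methodology}. They do not decide whether the Laguerre plug-in estimator is asymptotically normal. Assumption (E1) excludes Weibull incubation periods with shape larger than one, for which we have the rate $\sqrt n$ but not efficiency. We have also not treated onset times rounded to days, and we have not studied the finite sample behaviour.

\section{Appendix}

\subsection{Results from the Literature}
\label{app:literature}
\begin{enumerate}
\item[(L1)] A continuous distribution function $F$ with characteristic function $\Phi$ satisfies $F(x)=\frac12-\frac1\pi\int_0^\infty\Im(e^{-itx}\Phi(t))\,dt/t$, as an improper integral (\citet{GP51}).
\item[(L2)] A non-zero bounded analytic function on a half-plane has non-zero boundary values almost everywhere (\citet[Chapter 2]{D70}). This applies to the characteristic function of any non-negative random variable.
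\item[(L3)] For log-normal $I_1$ there is a measure $\Theta$ on $(0,\infty)$ with $\IE e^{-sI_1}=\exp(-\int\log(1+s/y)\Theta(dy))$ for $\operatorname{Re}s\geq0$ (\citet{T77}). In particular, like a gamma variable, $I_1$ is distributed as the sum of the points of a Poisson process on $(0,\infty)$.
\item[(L4)] Suppose that the derivative of $\theta$ along each sub-model with score $s$ is $\IE(\psi s)$, for some $\psi\in L^2(P)$. The efficient influence function $\psi^*$ is the projection of $\psi$ on the tangent space. An estimator is regular and efficient if and only if it equals $\theta+\IP_n\psi^*+o_P(n^{-1/2})$ (\citet[Section 25.3 and Lemma 25.23]{vdV98}).
\item[(L5)] If two laws have chi-square divergence $\mathcal J$, their $n$-fold products have total variation distance at most $\frac12(e^{n\mathcal J}-1)^{1/2}$. If $n\mathcal J\leq1/2$, then under one of the two laws any estimator errs by at least half the difference of the parameter values with probability at least $1/4$ (\citet[Chapter 2]{T09}).
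\end{enumerate}

\subsection{Proof of Lemma \ref{lem:examples}}
\label{app:examples}
(i) For gamma laws the claims follow from the explicit characteristic function. Let $\Phi$ be the characteristic function of a Weibull law with shape $k\geq1$. Rotate the path of integration by a positive angle less than $\pi/(2k)$ and rescale by $t$. Dominated convergence shows that $t^k\Phi(t)$ and $t^{k+1}\Phi'(t)$ have finite non-zero limits. Thus $|\Phi|\asymp t^{-k}$ and $\Phi'/\Phi=O(1/t)$.

A log-normal density has integrable derivatives of all orders, so its characteristic function decays faster than any power. By (L3) and $z/(1+z)\leq\log(1+z)$,
$$\left|\frac{\Phi_I'(t)}{\Phi_I(t)}\right|\leq\sqrt2\int\frac{\Theta(dy)}{y+t}\leq-\frac{\sqrt2}t\log\IE e^{-tI_1}\leq\frac{\sqrt2}t\big(1-\log F_I(1/t)\big)=O\left(\frac{\log^2t}t\right).$$
This proves (P).

(ii) In both families $(\log\phi_I)'$ is bounded below on $(0,\infty)$ and bounded on $[1,\infty)$. This gives the monotonicity in (E1), and $\phi_I\lesssim\omega_1$ away from zero. Near zero $\omega_1=F_I$, and $\phi_I/F_I$ is $O(1/u)$ for gamma laws and $O(|\log u|/u)$ for log-normal laws. Hence (E1) holds.

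Let $V$ be as in (E3), so that $\IE V(g+I_1)=0$ for almost all $g>0$. For $k\in C_c^\infty(0,\infty)$ put $V_k(y):=\int V(y+g)k(g)dg$. This function is continuous on $[0,\infty)$. If $k$ is supported in $[2\epsilon,1/\epsilon]$, then (E1) and $F_G(\epsilon)>0$ give $\phi_2(y+g)\gtrsim\phi_I(y+\epsilon)$ for $g$ in this support. By the Cauchy-Schwarz Inequality,
$$\int|V(y+g)k(g)|dg\lesssim\phi_I(y+\epsilon)^{-1/2}\lesssim\Omega(y).$$
Here $\Omega(y)=e^{\vartheta y/2}$ for a gamma law with rate $\vartheta$, and $\Omega(y)=\exp(\log^2(e+y)/(3\sigma^2))$ for a log-normal law with $\Var(\log I_1)=\sigma^2$. In both cases $\Omega$ is increasing, $\Omega(y+y')\leq\Omega(y)\Omega(y')$ and $\IE\Omega(I_1)<\infty$. Fubini's Theorem gives $\IE V_k(y+I_1)=0$ for all $y\geq0$.

By (L3), write $I_1=A_h+B_h$, where $A_h$ is the sum of the Poisson points below $h$. Then $B_h$ is independent of $A_h$ and compound Poisson with a finite jump measure $\Lambda$. Its law has the convolution inverse $\mu=e^{|\Lambda|}\sum_{j\geq0}(-\Lambda)^{*j}/j!$. The measure $|\mu|$ is at most $e^{2|\Lambda|}$ times the law of $B_h$, so $\int\Omega\,d|\mu|<\infty$. Therefore
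$$0=\int\IE V_k(y+I_1)\mu(dy)=\IE V_k(A_h)\to V_k(0)\qquad(h\to0)$$
by dominated convergence. Thus $\int Vk=0$ for all $k$, and $V=0$ almost everywhere. \qed

\subsection{Proof of Theorem \ref{thm:eff}}
The conditional density of $(S_1,S_2)$ is $p(s_1,s_2|z)=\int q(t|z)\phi_1(s_1-t)\phi_2(s_2-t)dt$. Let $\mathcal A_j\alpha$ be the same integral with $\phi_j$ replaced by a function $\alpha$. The first lemma says that the window absorbs one derivative.

\begin{lemma}
\label{lem:information}
Suppose (E1). The density of $S_j$ given $Z$ is $\lesssim\omega_j$. If $\alpha=m_0+m_1'$ with $m_1$ locally absolutely continuous, then uniformly in $z$
$$\iint\frac{(\mathcal A_j\alpha)^2}p\,ds_1ds_2\lesssim\int\frac{m_0^2+m_1^2}{\omega_j}.$$
\end{lemma}
\begin{proof}
We have $\phi_2=\phi_G*\phi_1$ and $\omega_2=\phi_G*\omega_1$. So $e^{\gamma u}\phi_j(u)$ and $e^{\gamma u}\omega_j(u)$ are non-decreasing for $j=1,2$. By the Cauchy-Schwarz Inequality, $\int\phi_2^2/\omega_2\leq\int\phi_1^2/\omega_1<\infty$. The density of $S_j$ at $s$ is $\lesssim\sum_{0\leq k\leq w_1/w_0}\omega_j(s-kw_0)\lesssim\omega_j(s)$. Both functions $t\mapsto e^{-\gamma t}\phi_j(s_j-t)$ are non-increasing. Chebyshev's integral inequality on $[0,w_0]$ therefore gives
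$$p(s_1,s_2|z)\gtrsim\omega_1(s_1)\omega_2(s_2).$$

Let $j=1$; the other case is symmetric. On $[0,w]$, the function $h(t):=q(t|z)\phi_2(s_2-t)$ is the product of $\kappa e^{(\rho+\gamma)t}$ and a non-increasing function bounded by $\phi_2(s_2)$. So its integral and its total variation on $\IR$ are $\lesssim\phi_2(s_2)$. Integration by parts gives
$$\mathcal A_1\alpha=\int m_0(s_1-t)h(t)dt+\int m_1(s_1-t)dh(t).$$
Since $\omega_1(u+t)\geq e^{-\gamma t}\omega_1(u)$, the shifts $m\mapsto m(\cdot-t)$, $0\leq t\leq w_1$, are uniformly bounded on $L^2(1/\omega_1)$. By Minkowski's Inequality,
$$\int\frac{(\mathcal A_1\alpha)^2}{\omega_1(s_1)}ds_1\lesssim\phi_2(s_2)^2\int\frac{m_0^2+m_1^2}{\omega_1}.$$
Dividing by $\omega_2(s_2)$ and integrating over $s_2$ finishes the proof.
\end{proof}

Let $\mathcal H_0:=\{f\in L^2(P):\IE(f|Z)=0\}$, and let $\mathcal V$ be the closed span of all $\nu_\iota$. The next lemma shows that our moment restrictions exhaust the restrictions of the model.

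\begin{lemma}
\label{lem:tangent}
Under (E), $\mathcal H_0$ is the orthogonal sum of $\mathcal T$ and $\mathcal V$.
\end{lemma}
\begin{proof}
Both spaces lie in $\mathcal H_0$. Differentiating $N_\iota=0$ along a sub-model shows that they are orthogonal. Let $f\in\mathcal H_0$ be orthogonal to both. We have to show that $f=0$.

Orthogonality to $\mathcal T$ means that $\IE(f|G)=0$ and $\IE(f|I_1=u)+\IE(f|I_2=u)=0$ for almost all $u$. Since $\IE(f|G,I_2)=\IE(f|X_2)$, (E3) gives $\IE(f|X_2)=0$. Then $\IE(f|I_2)=0$, and so
\begin{equation}
\label{eq:null}
\IE(f|X_1)=\IE(f|X_2)=0.
\end{equation}
Put $\mu_1(u):=\IE(fe_{u0})$ and $\mu_2(v):=\IE(fe_{0v})$, so that $\mu_1(0)=\mu_2(0)=0$. The functions $k(Z)$ span a dense subspace of the square integrable functions of $Z$. Orthogonality to $\mathcal V$ therefore gives
\begin{equation}
\label{eq:product}
\IE(fe_{uv}|Z)=\mu_1(u)\Lap\phi_2(v)+\Lap\phi_1(u)\mu_2(v),\qquad u,v\in\IN_0.
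\end{equation}

We next represent $\mu_j$ in a form to which Lemma \ref{lem:information} applies. Fix $c$ with $\IP(C=c)>0$. Let $f_w(s)$ be $\IE(f|Z=(w,c),S_j=s)$ multiplied by the conditional density of $S_j$. That density is $\lesssim\omega_j$, so $\int f_w^2/\omega_j\lesssim\IE(f^2|Z=(w,c))$. By \eqref{eq:product},
$$\Lap f_w(u)=\mu_j(u)\kappa(w,c)\int_0^we^{(\rho-u)t}dt.$$
Let $\eta$ be smooth with $\int\eta=1$ and with compact support in an open interval on which $\phi_W$ is bounded away from zero. The functions
$$M:=\int\frac{\eta(w)f_w}{\kappa(w,c)}dw,\qquad\tilde M:=\int\frac{\eta'(w)f_w}{\kappa(w,c)}dw$$
belong to $L^2(1/\omega_j)$, which embeds continuously into $L^1$. They satisfy
$$(u-\rho)\Lap M(u)=\mu_j(u)\left(1-\int\eta(w)e^{(\rho-u)w}dw\right),\qquad\Lap\tilde M(u)=-\mu_j(u)\int\eta(w)e^{(\rho-u)w}dw.$$
Hence $\mu_j(u)=\Lap m_0(u)+u\Lap m_1(u)$ with $m_1:=M$ and $m_0:=-\rho M-\tilde M$.

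Approximate $m_0$ and $m_1$ in $L^2(1/\omega_j)$ by sequences $m_{0,i},m_{1,i}\in C_c^\infty(0,\infty)$, and put $\alpha_{j,i}:=m_{0,i}+m_{1,i}'$. Then $\Lap\alpha_{j,i}(u)\to\mu_j(u)$. Each $\alpha_{j,i}/\phi_j$ is bounded, by (E1) and (E2). By Lemma \ref{lem:information}, the functions
$$f_i:=\frac{\mathcal A_1\alpha_{1,i}+\mathcal A_2\alpha_{2,i}}p=\IE\left(\frac{\alpha_{1,i}}{\phi_1}(X_1)+\frac{\alpha_{2,i}}{\phi_2}(X_2)\,\Big|\,O\right)$$
form a Cauchy sequence in $L^2(P)$. Moreover, $\IE(f_ie_{uv}|Z)$ converges to the right hand side of \eqref{eq:product}. A finite signed measure on $[0,\infty)^2$ is determined by its Laplace transform on $\IN_0^2$, by the Stone-Weierstrass Theorem. So the limit of $f_i$ is $f$. But $\IE(ff_i)=0$ by \eqref{eq:null}, and hence $\IE f^2=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
By (E2), $0<H(x)<1$. Let $\psi$ be the influence function of $\hat\theta_n$. It belongs to $\mathcal H_0$, and $\IE(\psi s_\eta)$ is the derivative of $\theta$. For $R_0$ this is immediate. For $H(x)$ it follows from Lemmas \ref{lem:window}(i) and \ref{lem:gradient} and the convergence of $\psi_{n,x}$. By Lemma \ref{lem:tangent}, $\psi^*=\psi-\Pi\psi$, where $\Pi$ is the projection on $\mathcal V$. Scores for the law of $Z$ are orthogonal to $\mathcal H_0$ and do not move $\theta$, so they do not affect $\psi^*$.

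The estimate from the first quarter satisfies $\Var_P(\hat\psi-\psi)=o_P(1)$. For $H(x)$ this is Lemma \ref{lem:linear} together with the convergence of $\psi_{n,x}$, and for $R_0$ it is the law of large numbers. Since $0\leq e_{uv}\lesssim1+u+v$, the entries of $\nu$, their number and the admissible $\beta$ are all bounded by powers of $\log n$. Condition on the first quarter and apply Chebyshev's Inequality to each sample mean. Up to a term which does not depend on $\beta$, the criterion defining $\hat\beta_l$ is then $\Var_P(\hat\psi-\beta^\top\nu)+o_P(1)$, uniformly in the admissible $\beta$. Thus, for every fixed $\beta$ with finitely many non-zero entries,
$$\|\psi-\hat\beta_l^\top\nu\|_{L^2(P)}\leq\|\psi-\beta^\top\nu\|_{L^2(P)}+o_P(1).$$
Such $\beta^\top\nu$ are dense in $\mathcal V$. By Pythagoras' Theorem, $\|\hat\beta_l^\top\nu-\Pi\psi\|_{L^2(P)}=o_P(1)$.

Expanding the products in $N_\iota$ shows that $\hat\beta_l^\top(N(\IP^{(l')})-\IP^{(l')}\nu)$ is $O_P(n^{-1})$ times a power of $\log n$. As $\hat\beta_l$ is independent of half $l'$, we obtain $\hat\beta_l^\top N(\IP^{(l')})=\IP^{(l')}\Pi\psi+o_P(n^{-1/2})$. Hence $\hat\theta_n^*-\theta=\IP_n(\psi-\Pi\psi)+o_P(n^{-1/2})$, and (L4) applies.
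\end{proof}

\subsection{Proofs of Theorems \ref{thm:minimax} and \ref{thm:limits}}
Let $\delta\in C_c^\infty(0,\infty)$ with $\int\delta=0$. Adding $\delta$ to $\phi_G$ changes $p$ by $\mathcal A_2(\delta*\phi_I)$, and $\delta*\phi_I=(\delta*F_I)'$. Under (E1), Lemma \ref{lem:information} bounds the resulting chi-square divergence:
\begin{equation}
\label{eq:chisquare}
\mathcal J(\delta):=\IE\left(\frac{\mathcal A_2(\delta*\phi_I)}p\right)^2\lesssim\int\frac{(\delta*F_I)^2}{\omega_2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
For the upper bound put $\tilde U:=\Gamma_0(\hat\Phi_1^{(l)})$. On $(0,K]$, in the notation of Lemma \ref{lem:linear},
$$\hat\Phi_2^{(l')}\tilde U-\Phi_2U=\tilde\Delta_2\tilde U+\Phi_2(\tilde U-U).$$
By conditioning and Lemma \ref{lem:window}(ii), the first term contributes $O(\sqrt{K/n})$ to the root mean squared error. By Lemma \ref{lem:phase}, the second term is at most $4|\Phi_G||\Delta_1|$ in modulus. Since $\IE|\Delta_1|^2\lesssim t^2/n$, it contributes $O(n^{-1/2}\int_0^K|\Phi_G|)$. Therefore
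$$\left(\IE|\tilde H_{n,K}(x)-H(x)|^2\right)^{1/2}\lesssim(1+\|\Phi_G\|_2)\sqrt{\frac Kn}+\int_K^\infty|\Phi_I\Phi_G|\frac{dt}t\lesssim\sqrt{\frac Kn}+K^{-a-b},$$
uniformly over $\mathcal P(a,b,L)$. The stated $K$ gives the rate.

For the lower bound we keep this $K$. Choose $d\geq0$ with $x_0:=x+d>0$. Let $I_1-d$ be gamma with shape $a$, rate one and distribution function $F$, and let $\phi_G$ be log-normal. Then (E1) holds with $\gamma=1$, and $H(x)=1-\int\phi_G(g)F(g-x_0)dg$. Fix an integer $m>a+1$. As $u_+^a$ is not a polynomial on $(-1,1)$, there is $k\in C_c^\infty(-1,1)$ with $\int k^{(m)}(u)u_+^adu\neq0$. Let
$$\delta(g):=\epsilon K^{1-b}k^{(m)}(K(g-x_0)).$$
Its Fourier transform is $\lesssim\epsilon t^{-b}$ in modulus, uniformly in $K$. For small $\epsilon$ and large $L$ and $n$, both $(\phi_I,\phi_G)$ and $(\phi_I,\phi_G+\delta)$ are thus pairs of densities in $\mathcal P(a,b,L)$. Since $F(u)\sim u^a/\Gamma(a+1)$ at zero, their values of $H(x)$ differ by
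$$\epsilon K^{-b}\left|\int k^{(m)}(u)F(u/K)du\right|\asymp\epsilon K^{-a-b}.$$
Next, consider
$$(\delta*F_I)(x_0+d+v)=\epsilon K^{-b}\int k^{(m)}(u)F(v-u/K)du.$$
This vanishes for $v<-1/K$ and is $O(\epsilon K^{-a-b})$ for $v\leq2/K$. For $v>2/K$, $m$ integrations by parts show that it is $O(\epsilon K^{-b-m}v^{a-m}e^{-3v/4})$. The function $e^y\omega_2(y)$ is non-decreasing and positive at $d+x_0/2$. So \eqref{eq:chisquare} gives $\mathcal J(\delta)\lesssim\epsilon^2K^{-2a-2b-1}=\epsilon^2/n$. For small $\epsilon$, (L5) yields the lower bound. Both hypotheses have the same $\phi_I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
For log-normal and gamma laws, $\log\phi_I$ extends analytically to $\operatorname{Re}z>1/4$ with a bounded derivative. Cauchy's estimate gives
\begin{equation}
\label{eq:cauchy}
|\phi_I^{(j)}(y-u)|\lesssim j!\,\phi_I(y),\qquad y\geq2,\quad|u|\leq1/2,\quad j\in\IN_0.
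\end{equation}

(a) For $\delta=k'$ with $k\in C_c^\infty(0,\infty)$, the change of $H(x)$ is $\int k(g)\phi_I(g-x)dg$, and $\delta*F_I=k*\phi_I$. By (L5) it suffices to show that the ratio of this change to $\mathcal J(\delta)^{1/2}$ is unbounded. Suppose it is bounded. By \eqref{eq:chisquare} there is then a constant $B$ such that
\begin{equation}
\label{eq:bounded}
\left|\int k(g)\phi_I(g-x)dg\right|^2\leq B\int\frac{|k*\phi_I|^2}{\omega_2}
\end{equation}
for all real, and hence all complex, $k\in C_c^\infty(0,\infty)$.

Let $k_0$ be supported in $|u|\leq\min(x,1)/2$ and belong to the Gevrey class of order $3/2$, that is, $\|k_0^{(j)}\|_\infty\leq A^{j+1}j!^{3/2}$ for some $A$ and all $j$. Repeated integration by parts gives $k_0(u)=\int\tilde k(s)e^{-isu}ds$ with $|\tilde k(s)|\lesssim\exp(-c_1|s|^{2/3})$, $c_1>0$. We insert $k(x+u)=k_0(u)e^{-iKu}$ into \eqref{eq:bounded} and let $K\to\infty$. Applying the Cauchy-Schwarz Inequality to $\int\Phi_I'/\Phi_I$, we get from (P) that
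$$|\Phi_I(K)|\gtrsim e^{-c_2\sqrt K},\qquad\frac{\Phi_I(K+s)}{\Phi_I(K)}\to1,\qquad\left|\frac{\Phi_I(K+s)}{\Phi_I(K)}\right|\lesssim e^{c_2\sqrt{|s|}}.$$
For $K+s<t_0$ the last bound follows from the first. By dominated convergence and Plancherel's Identity,
\begin{align*}
\int k(g)\phi_I(g-x)dg&=\int\tilde k(s)\overline{\Phi_I(K+s)}ds=\overline{\Phi_I(K)}\,(k_0(0)+o(1)),\\
\|k*\phi_I\|_2^2&=2\pi\int|\tilde k(s)\Phi_I(K+s)|^2ds=|\Phi_I(K)|^2(\|k_0\|_2^2+o(1)).
\end{align*}
For $y\geq2$, \eqref{eq:cauchy} shows that $u\mapsto k_0(u)\phi_I(y-u)/\phi_I(y)$ satisfies Gevrey bounds uniformly in $y$. Hence $|(k*\phi_I)(x+y)|\lesssim\phi_I(y)\exp(-c_3K^{2/3})$ with $c_3>0$. Also $\omega_2(x+y)\gtrsim\phi_I(y)$, by (E1) and $F_G(x/2)>0$. So the part of the right hand side of \eqref{eq:bounded} over $[x+2,\infty)$ is $o(|\Phi_I(K)|^2)$. Finally, $k*\phi_I$ vanishes below $x/2$. We conclude that
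$$|k_0(0)|^2\leq\frac B{\inf_{[x/2,x+2]}\omega_2}\|k_0\|_2^2$$
for all such $k_0$. Shrinking the support of $k_0$ while keeping $k_0(0)=1$ and $\|k_0\|_\infty$ fixed gives a contradiction.

(b) Choose an integer $m>(b+2)/(2\epsilon)$ and $k\in C_c^\infty(-1,1)$ with $k^{(m-1)}(0)=1$. Put $K:=n^{1/(2m)}$ and
$$\delta_{n,g_0}(g):=K^{-b-1}k^{(m)}(K(g-g_0)).$$
This function integrates to zero, has $C^b$-norm $O(1/K)$ and changes $F_G(g_0)$ by $K^{-b-2}\geq n^{-\epsilon}$. For large $n$, $\phi_G+\delta_{n,g_0}$ is a density.

The log-normal density is smooth on $\IR$. For $g$ in a compact subset of $(0,\infty)$ we have $|\phi_I^{(m)}(y-g)|\lesssim\phi_2(y)$ for all $y$. Indeed, the left hand side vanishes for $y\leq g$, $\phi_2$ is bounded below on compact subsets of $(0,\infty)$, and for large $y$ the bound follows from \eqref{eq:cauchy} and (E1). After $m$ integrations by parts we obtain
\begin{equation}
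\label{eq:invisible}
|\delta_{n,g_0}*\phi_I|\lesssim K^{-m-1}\phi_2,
\end{equation}
locally uniformly in $g_0>0$. So even the laws of $(Z,T,X_1,X_2)$ have chi-square divergence $O(K^{-2m-2})=o(1/n)$, and (L5) proves (b).

(c) Let $k_1\in C_c^\infty(2,3)$ have integral one, and add $k_1(u)\delta_{n,u}(g)$ to the density $\phi_I(u)\phi_G(g)$. For large $n$ the result is a density with first marginal $\phi_I$, and the perturbation has $C^b$-norm $O(1/K)$. It changes $\IP(G\leq I_1)$ by $K^{-b-2}\geq n^{-\epsilon}$. By \eqref{eq:invisible}, it multiplies the joint density of $(X_1,X_2)$ by $1+O(K^{-m-1})$, uniformly. The chi-square divergence is again $o(1/n)$, which completes the proof.
\end{proof}

\end{document}
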